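# Modularity and Majority Voting on Neutral Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Marengo and Settepanella a society chooses among combinations of $n$ interdependent features by voting on one bundle of features (an object) at a time. We determine for which preferences majority voting in this model has no cycles, and for which it has a unique local optimum. The results hold for every objects scheme and every *neutral* domain, i.e. every set of strict preferences closed under renaming the values of each feature. Profiles may have any odd number $\nu$ of agents.

No profile has a cycle if and only if the features are binary and the domain is *modular*: the allowed changes fall into ordered modules, no module depends on a later one, and inside a module all dependence is reciprocal. Voting then stops within $\nu n$ rounds. Every profile has exactly one local optimum if and only if the features are binary and the preferences are triangular in a common basis of parities. The two properties together force the domain to agree, on all comparisons the scheme can make, with a lexicographic domain, where a Condorcet winner always exists. In particular, feature-by-feature voting has a global optimum for every profile exactly when the features are binary and can be ordered so that everybody's preference on a feature depends only on earlier ones.

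**Keywords:** social rule, modularity, object, optimum, domain restriction, majority voting, hyperplane arrangement.

## Introduction

Arrow's theorem [3] assumes that agents may have any preferences at all, and the classical way around it is to restrict the domain of preferences. Black [4] showed that majority rule is transitive on single-peaked domains. Sen and Pattanaik [23] found conditions that are both necessary and sufficient, and the subject has grown into the theory of Condorcet domains (see [21]). In this theory society compares every alternative with every other.

Many decisions are not taken in this way. A bill consists of several interdependent *features*, and a committee amends a few of them at a time. Marengo and Settepanella [17] model this by grouping the features into *objects*, which are put to the vote following an agenda. Fewer comparisons are made, so cycles may disappear. On the other hand several *local optima* may appear, and then the result depends on the *status quo* and on the agenda.

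Amendola and Settepanella [2] connected this model with tournament theory. They stress the trade-off between *decidability*, i.e. reaching an optimum in feasible time, and *non-manipulability*, i.e. reaching the same optimum from every starting point and with every agenda. They also recall the problem of understanding when a local optimum is global. In [2] and [1] the trade-off is studied by counting the optima of random tournaments.

In this paper we ask instead what the preferences of the agents must be like for these properties to be guaranteed. Sufficient conditions are known when the features are binary and are voted one by one. One is separability [10], without which paradoxes arise [14]. A weaker one, due to Lang and Xia [16], is *$\mathcal O$-legality*: the features have a common order, and preferences on each feature depend only on the earlier ones. It also gives convergence of a different, strategic, voting process [13]. In this literature local optima are called local Condorcet winners [5]. For preferences given by Hamming distance, Laffond and Lainé [15] found a condition on the ideal points that guarantees a Condorcet winner. We know of no earlier necessary and sufficient condition for interdependent preferences.

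We will give such conditions for all objects schemes and all *neutral* domains. Neutrality means that the domain restricts the way in which the features interact, but not which values the agents like. Separable, additive and $\mathcal O$-legal preferences form neutral domains, and so do the preferences with a prescribed dependence graph. For majority rule on a neutral domain, with electorates of arbitrary odd size, we prove the following.

1. No profile has a cycle if and only if the features are binary and the domain is *modular* (Theorem 3.3). In that case voting among $\nu$ agents on $n$ features stops within $\nu n$ rounds. For feature-by-feature voting there is nothing in between: in every other case some voting process never stops (Corollary 3.5).
2. Every profile has exactly one local optimum if and only if the features are binary and the domain is *triangular* (Theorem 4.2).
3. If both properties hold, the scheme cannot distinguish the domain from a lexicographic one. Theorem 4.3 gives the exact condition. For feature-by-feature voting, $\mathcal O$-legality is therefore necessary for every profile to have a global optimum (Corollary 4.4).

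Modular domains go well beyond $\mathcal O$-legal ones, since every feature may depend on every other. The third result gives the trade-off a precise form. On a neutral domain, objects can remove all cycles and keep the optimum unique only when the same votes could have come from a domain that has no cycles to begin with.

Several ideas in the proofs have a history. Splitting profiles into components by symmetry is due to Saari [22], and Kalai [11] applied Fourier analysis to the Condorcet paradox, on the cube of votes rather than that of outcomes. Pairs of agents whose votes nearly cancel go back to McGarvey [18]. Our reciprocity identity has the form of the four-cycle condition of Monderer and Shapley [19]. Potentials arranged along an ordered partition were shown to be necessary for equilibria in a different setting, that of cost sharing, by Gopalakrishnan, Marden and Wierman [8].

In Section 1 we will fix notation, and in Section 2 we will describe the model and the linear space of majority margins. Section 3 deals with cycles and Section 4 with uniqueness. In Section 5 we will show that the failures we construct have positive limiting probability and are not peculiar to majority rule. The last section contains two examples.

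## 1 Preliminaries

**Graphs.** A *strong component* of a directed graph is a maximal set of nodes that can all be reached from one another. The strong components can be numbered so that no arc goes from a later component to an earlier one.

**Characters.** A *character* of $\mathbb F_2^n$ is a parity function $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, with $S\subseteq\{1,\dots,n\}$. Characters satisfy $\chi(x+a)=\chi(x)\chi(a)$, and they form an orthonormal basis of the real functions on $\mathbb F_2^n$ with the uniform measure.

Characters $y_1,\dots,y_q$ are *independent* if no non-empty subfamily has product $1$. Equivalently, the system $y_t(x)=\varepsilon_t$ has a solution for every choice of signs $\varepsilon_t$. If the solution is always unique, then $q=n$ and we call them a *basis of characters*. Every character is then the product of exactly one subfamily.

**Cones.** Let $C$ be a cone with non-empty interior, defined by finitely many inequalities $\langle w,c\rangle\geq0$ with pairwise non-proportional vectors $w$. We use two standard facts [24]. Each $w$ either defines a facet of $C$ or is a non-negative combination of the other ones. Each facet is cut out, inside its own hyperplane, by the inequalities of the facets that meet it in a face of codimension two.

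## 2 Definitions and structure of the model

**Features and objects.** There are $n$ features, and the $i$-th has $m_i\geq2$ values. The set of *social outcomes* is $X=\prod_i\{0,\dots,m_i-1\}$. An *object* is a non-empty set of features, and an *objects scheme* $A$ is a family of objects covering all the features. The *finest scheme* consists of the $n$ singletons.

The *$I$-face* of $x$ is the set of outcomes that agree with $x$ outside the object $I$. Two distinct outcomes are *neighbors* if they lie in the same $I$-face for some $I\in A$.

**Voting.** A *social rule* $\succ$ is a tournament on $X$. A *local optimum* is an outcome that beats all its neighbors. A *cycle through $A$* is a sequence $x_0\prec x_1\prec\dots\prec x_\ell=x_0$, with $\ell\geq1$, whose consecutive terms are neighbors.

Suppose the object $I$ is voted at the *status quo* $x$. Among the outcomes of the $I$-face of $x$ that beat $x$ there may be one that beats all the others. This *best neighbor* then replaces $x$; if there is none, $x$ is kept.

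An *agenda* is a finite list of objects of $A$ in which every object appears. It is repeated indefinitely, and each repetition is a *round*. A local optimum is a *global optimum for $A$* if it is reached from every *status quo* with every agenda.

**Domains.** A *preference* is a strict total order $p$ on $X$. We write $p(x,y)=1$ if $x$ is ranked above $y$, and $p(x,y)=-1$ if it is ranked below. A *renaming* $\tau$ permutes the values of each feature separately, and it acts on preferences by $p^\tau(x,y)=p(\tau x,\tau y)$. A *neutral domain* is a non-empty set of preferences closed under renamings.

From now on $\mathcal D$ is a neutral domain and $A$ is an objects scheme. A *profile* is a list of an odd number of members of $\mathcal D$, with repetitions allowed. Its social rule is the majority rule $s=\operatorname{sign}\sum p$, where the sum runs over the list.

**Definition 2.1.** The domain $\mathcal D$ is *acyclic for $A$* if no profile has a cycle through $A$. It is *resolute for $A$* if every profile has exactly one local optimum.

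A local optimum is never left. Hence, if every profile has a global optimum, the domain is resolute.

**Margins.** We regard each preference as a function on ordered pairs of neighbors. Let $V$ be the real vector space spanned by the members of $\mathcal D$.

**Lemma 2.2.** *For every $f\in V$ there is a profile such that $s=\operatorname{sign}f$ wherever $f\neq0$.*

*Proof.* Any two outcomes are exchanged by some renaming, and this renaming permutes $\mathcal D$. Hence $\sum_{p\in\mathcal D}p=0$. Adding a multiple of this sum, we write $f=\sum a_pp$ with all $a_p>0$. We replace the $a_p$ by nearby rationals without changing the sign of any non-zero value of $f$, and we rescale them to even integers. Now take $a_p$ agents with preference $p$, and one more arbitrary agent. Non-zero margins are at least $2$ in absolute value before the last agent is added, so their signs survive. ∎

**Proposition 2.3.** *If some feature has $m\geq3$ values, some profile has no local optimum.*

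*Proof.* Fix $p\in\mathcal D$, let $\tau$ run over the transpositions of the values of that feature, and put
$$f=\Big(m+\tbinom{m-2}{2}-3\Big)p-\sum_\tau p^\tau\in V.$$
Let $L$ be a set of $m$ outcomes that differ only in that feature. For $a\in L$ put $\beta(a)=\sum_{c\in L\setminus\{a\}}p(a,c)$. For distinct $a,b\in L$ we have
$$\sum_\tau p^\tau(a,b)=\tbinom{m-2}{2}p(a,b)+p(b,a)+\sum_{c\in L\setminus\{a,b\}}\big(p(a,c)+p(c,b)\big).$$
The last sum equals $\beta(a)-\beta(b)-2p(a,b)$. Therefore
$$f(a,b)=m\,p(a,b)-\beta(a)+\beta(b).$$
Since $\beta$ sums to zero on $L$, we get $\sum_{b\in L\setminus\{a\}}f(a,b)=0$. If $b$ is next to $a$ in the ranking of $L$ by $p$, then $|f(a,b)|=m-2\neq0$. So every outcome $a$ has a neighbor $b$ with $f(a,b)<0$, and Lemma 2.2 gives the profile. ∎

A social rule without local optima has a cycle through $A$. So acyclic or resolute domains exist only when all the features are binary. In the rest of this section, and in the proofs of Sections 3 and 4, we take $X=\mathbb F_2^n$, with standard basis $e_1,\dots,e_n$. The renamings are then the translations.

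**Moves.** A *move* is a non-zero vector whose support lies in an object of $A$. The set $G$ of moves contains $e_1,\dots,e_n$, and for the finest scheme it contains nothing else.

For $f\in V$ and $g\in G$ we write $f_g(x)=f(x,x+g)$, so that $f_g(x+g)=-f_g(x)$. We use the same notation for $s$. The move $g$ is *approved* at $x$ if $s_g(x)=-1$. A local optimum is an outcome at which no move is approved.

**Modules.** Let $g$ and $h$ be distinct moves. We say that $h$ *depends on* $g$, and write $g\to h$, if $p_h(x+g)\neq p_h(x)$ for some $p\in\mathcal D$ and $x\in X$. These arcs form the *dependence graph* on $G$. The moves $g$ and $h$ are *reciprocal* if, for all $p\in\mathcal D$ and $x\in X$,
$$p_h(x+g)\neq p_h(x)\iff p_g(x+h)\neq p_g(x).$$
In words, making $g$ reverses an agent's opinion on $h$ exactly when making $h$ reverses her opinion on $g$. For single features, in the language of genetics, all sign epistasis is reciprocal sign epistasis [20].

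Reciprocity is equivalent to the identity
$$p_h(x)-p_h(x+g)=p_g(x)-p_g(x+h)\qquad(p\in\mathcal D,\ x\in X).\tag{1}$$
Indeed, if both sides are non-zero they equal $2p_h(x)$ and $2p_g(x)$. If these were opposite, $p$ would have a cycle on $x,\ x+g,\ x+g+h,\ x+h$.

**Definition 2.4.** The domain $\mathcal D$ is *modular for $A$* if $G$ has an ordered partition into *modules* $G_1,\dots,G_r$ such that:

- (M1) no move depends on a move of a later module;
- (M2) any two moves of the same module are reciprocal.

**Remark 2.5.** The domain is modular if and only if every arc lying on a cycle of the dependence graph joins reciprocal moves. In one direction, (M1) confines each cycle to one module. In the other, take the strong components as modules, and note that two moves joined by no arc are reciprocal.

Call an arc $g\to h$ *one-way* if $h\not\to g$. If $\mathcal D$ is not modular, at least one of the following holds:

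- (N1) two moves depend on each other and are not reciprocal;
- (N2) some cycle of the dependence graph contains a one-way arc.

**The structure of the margins.** The existence of local optima already restricts the space $V$ severely.

**Lemma 2.6.** *Suppose that every profile has a local optimum. Then there are a set $\Sigma$ of characters and non-zero vectors $v_\chi\in\mathbb R^G$, for $\chi\in\Sigma$, with non-negative entries, such that $V$ consists exactly of the functions*
$$f_g=\sum_{\chi\in\Sigma}c_\chi v_\chi(g)\,\chi\qquad(g\in G),\tag{2}$$
*with $c\in\mathbb R^\Sigma$ arbitrary. Each set $\Sigma_g=\{\chi\in\Sigma:v_\chi(g)>0\}$ is non-empty, and its members satisfy $\chi(g)=-1$. Moreover, for distinct moves $g,h$:*

1. *$g\to h$ if and only if $\chi(g)=-1$ for some $\chi\in\Sigma_h$;*
2. *$g$ and $h$ are reciprocal if and only if $v_\chi(g)=v_\chi(h)$ for all $\chi\in\Sigma$ with $\chi(g)=\chi(h)=-1$.*

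*Proof.* Let $V_\chi$ be the space of those $v\in\mathbb R^G$ for which $(v(g)\chi)_{g\in G}$ lies in $V$. The space $V$ is invariant under translations, and $2^{-n}\sum_a\chi(a)f_g(x+a)$ is the $\chi$-component of $f_g$. So $V$ is the direct sum of the spaces $V_\chi\,\chi$.

Suppose $v\in V_\chi$ has $v(g)>0>v(h)$. Lemma 2.2 gives a profile with $s_g=\chi$ and $s_h=-\chi$, and this profile has no local optimum. So no vector of $V_\chi$ has entries of both signs. A space of dimension at least two contains a non-zero vector whose entries sum to zero. Hence $V_\chi$ is zero or is spanned by a non-negative vector $v_\chi$, which proves (2).

The set $\Sigma_g$ is non-empty because $p_g\neq0$. Its members satisfy $\chi(g)=-1$ because $f_g(x+g)=-f_g(x)$. It follows that
$$f_h(x)-f_h(x+g)=2\sum_{\chi(g)=\chi(h)=-1}c_\chi v_\chi(h)\,\chi(x).\tag{3}$$
A linear identity holds on $\mathcal D$ if and only if it holds on $V$. The last two statements therefore follow from (3) and (1). ∎

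## 3 Decidability

We first show that modularity makes voting stop quickly.

**Proposition 3.1.** *If the features are binary and $\mathcal D$ is modular for $A$, then $\mathcal D$ is acyclic for $A$. With $\nu$ agents, a local optimum is reached within $\nu n$ rounds, from every status quo and with every agenda.*

*Proof.* Let $W_t$ be the span of $G_{t+1}\cup\dots\cup G_r$, and put $d_t=\dim W_{t-1}-\dim W_t$. Then $\sum_td_t=n$.

Fix $t$. For a walk $\gamma=(x_0,\dots,x_\ell)$ whose steps $g_j=x_{j-1}+x_j$ lie in $G_t\cup\dots\cup G_r$, and for $p\in\mathcal D$, put
$$u_p(\gamma)=-\sum_{j:\ g_j\in G_t}p_{g_j}(x_{j-1}).$$
This number does not change if two consecutive steps are exchanged. This follows from (1) when both lie in $G_t$, and from (M1) when only one does. Nor does it change if two equal consecutive steps are deleted.

A closed walk traversed twice is reduced to the empty walk by these operations. So $u_p$ vanishes on closed walks. Since reversing a walk changes the sign of $u_p$, the number $u_p(\gamma)$ depends only on the endpoints of $\gamma$. These can be joined by a walk with at most $d_t$ steps in $G_t$ and all other steps in later modules. Hence $|u_p(\gamma)|\leq d_t$.

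An approved step in $G_t$ contributes at least $1$ to the sum of $u_p(\gamma)$ over the agents. Therefore:

(∗) *A walk of approved steps in $G_t\cup\dots\cup G_r$ has at most $\nu d_t$ steps in $G_t$.*

A cycle through $A$, repeated many times, would contradict (∗) for the first module it uses. So $\mathcal D$ is acyclic. In particular the social rule is transitive on every $I$-face with $I\in A$, and a vote on $I$ leads to the top of that face.

Call a module *settled* if none of its moves is approved at the current outcome. If $G_1,\dots,G_{t-1}$ are settled, they remain so by (M1). Suppose in addition that some $g\in G_t$ is approved at the start of a round. If the round had no step in $G_t$, then $g$ would stay approved throughout, again by (M1). This is impossible just after a vote on an object containing the support of $g$. So each such round has a step in $G_t$, and by (∗) the module $G_t$ is settled after at most $\nu d_t$ further rounds. Summing over $t$ gives the bound. ∎

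Conversely, without modularity a small electorate already produces a cycle.

**Proposition 3.2.** *If the features are binary and $\mathcal D$ is not modular for $A$, some profile with at most $n^2+3n+3$ agents has a cycle through $A$.*

*Proof.* Suppose first that (N1) holds for $g$ and $h$. On the square $Q=\{0,g,h,g+h\}$, let $\eta$ be $1$ at $0$ and $g+h$, and $-1$ at $g$ and $h$. The two moves are not reciprocal. So, after a translation and possibly exchanging their names, there is $p\in\mathcal D$ with $p_h=\eta$ on $Q$ and $p_g(h)=p_g(0)$. Since $h\to g$, there is also $q\in\mathcal D$ with $q_g=-\eta$ on $Q$.

The translate $p'$ of $p$ by $g+h$ has $p'_h=\eta$ and $p'_g=-p_g$ on $Q$. The profile $(p,p',q)$ therefore has $s_h=\eta$ and $s_g=-\eta$ on $Q$. One of the two moves is approved at every point of $Q$, so there is a cycle.

Suppose now that (N1) fails, so that (N2) holds. Take a shortest cycle $g_1\to\dots\to g_k\to g_1$ containing a one-way arc, and let this arc be $g_k\to g_1$. Then $k\geq3$. Indices are read modulo $k$.

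There is no arc between non-consecutive nodes of this cycle. Such an arc would close a shorter cycle, so it could not be one-way. But then the arc and its reverse would close two shorter cycles, one of which contains $g_k\to g_1$.

For $\xi\in\mathbb F_2^k$ and $p\in\mathcal D$ put
$$\eta_j=(-1)^{\xi_j},\qquad P_j(\xi)=p_{g_j}\Big(\sum_i\xi_ig_i\Big).$$

*Assertion. For every $p\in\mathcal D$, each $P_j$ is, up to sign, one of the monomials $\eta_j$, $\eta_{j-1}\eta_j$, $\eta_j\eta_{j+1}$. The distinct monomials occurring in $P_1,\dots,P_k$ are independent characters of $\mathbb F_2^k$.*

We know that $P_j$ is $\eta_j$ times a function of $\eta_{j-1}$ and $\eta_{j+1}$. Suppose it contains the monomial $\eta_{j-1}\eta_j\eta_{j+1}$. Then $g_j$ and $g_{j+1}$ depend on each other, so they are reciprocal, and by (1) the same monomial occurs in $P_{j+1}$. For $k\geq4$ this gives the forbidden arc $g_{j-1}\to g_{j+1}$. For $k=3$, repeating the argument puts the monomial in $P_3$, which gives the forbidden arc $g_1\to g_3$.

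So $P_j=\eta_j(a+b\eta_{j-1}+c\eta_{j+1})$. Since $P_j^2=1$, exactly one of $a,b,c$ is non-zero. This proves the first statement.

A minimal dependent family of such monomials is either a chain
$$\eta_i,\quad \eta_i\eta_{i+1},\quad\dots,\quad\eta_{j-1}\eta_j,\quad\eta_j,$$
or the family of all $k$ products $\eta_{i-1}\eta_i$. The monomials of a chain can occur only in $P_i,\dots,P_j$, and they outnumber these functions by one. So no chain occurs.

If all $k$ products occur, then $P_i=\pm\eta_{i-1}\eta_i$ for every $i$, because $P_k$ cannot involve $\eta_1$. As $k\geq3$, there is a point $\xi$ at which the $P_i$ are not all equal. Choose $i$ with $P_i(\xi)=-1$ and $P_{i+1}(\xi)=1$. The move $g_i$ is an improvement for $p$, and it just exchanges these two values. We can repeat this forever, against the transitivity of $p$. The assertion is proved.

For each $j$, the arc $g_{j-1}\to g_j$ and neutrality give a preference with $P_j=\pm\eta_{j-1}\eta_j$. In particular $\sum\xi_ig_i=0$ forces $\xi_{j-1}=\xi_j$ for all $j$. So the $g_i$ span a space of dimension at least $k-1$, and $k\leq n+1$.

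Fix signs $\varepsilon_1,\dots,\varepsilon_k$ with product $-1$. By independence, the $j$-th of these preferences has two translates that both satisfy $P_j=\varepsilon_j\eta_{j-1}\eta_j$ and that give opposite signs to each of its other monomials. On the span of the $g_i$, this pair of agents contributes $2\varepsilon_j\eta_{j-1}\eta_j$ to the margin of $g_j$. If $j>1$, it contributes at most $2$ in absolute value to the margin of $g_{j-1}$. It contributes nothing to the margins of the remaining $g_i$.

Take $k+1-j$ copies of the $j$-th pair, for each $j$, and one arbitrary agent. Since $2(k+1-j)>2(k-j)+1$, we get $s_{g_j}=\varepsilon_j\eta_{j-1}\eta_j$ on the span of the $g_i$. The product of these $k$ functions is $-1$. So some $g_j$ is approved at every point of the span, and there is a cycle. The number of agents is $k(k+1)+1\leq n^2+3n+3$. ∎

Propositions 2.3, 3.1 and 3.2 give the first classification.

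**Theorem 3.3.** *A neutral domain is acyclic for an objects scheme $A$ if and only if the features are binary and the domain is modular for $A$.*

A cycle need not trap a voting process. Every object is voted in every round, and some object may force an exit from the cycle. The next result overcomes this difficulty when the moves are voted one at a time. A *vote on the move $g$* replaces $x$ by $x+g$ if $g$ is approved at $x$, and keeps $x$ otherwise.

**Theorem 3.4.** *Suppose that the features are binary and that $\mathcal D$ is not modular for $A$. Then there are a profile, a status quo and a finite list of moves, containing every move, such that voting repeatedly on this list never leads to a local optimum.*

*Proof.* If some profile has no local optimum there is nothing to prove. So we may use Lemma 2.6.

Call a choice of characters $\chi_g\in\Sigma_g$, one for each move, *attainable* if for all signs $(\varepsilon_\chi)_{\chi\in\Sigma}$ there is a profile with $s_g=\varepsilon_{\chi_g}\chi_g$ for every $g$. For example, list $\Sigma$ in any order and let $\chi_g$ be the first member of $\Sigma_g$. This choice is attainable: in (2) give the $j$-th character the coefficient $\pm\delta^j$, with $\delta>0$ small, and apply Lemma 2.2.

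To a choice we attach the graph on $G$ with an arc $g\Rightarrow h$ whenever $\chi_h(g)=-1$.

*Step 1. Some attainable choice has a strong component containing two moves with different characters.*

Suppose (N1) holds for $g$ and $h$. Consider the vectors $(v_\chi(g),v_\chi(h))$ with $\chi(g)=\chi(h)=-1$. Assume that they are all multiples of one non-negative vector $(\alpha,\beta)$. Mutual dependence gives $\alpha,\beta>0$. By (3), the left side of (1) is then $\beta/\alpha$ times the right side. Both sides take values in $\{0,\pm2\}$ and are not always zero, so $\alpha=\beta$. The moves would then be reciprocal, a contradiction.

So two of these characters, say $\chi$ and $\psi$, have non-proportional vectors. After possibly exchanging them, there is an open interval of numbers $\lambda>0$ with
$$v_\chi(g)>\lambda v_\psi(g),\qquad v_\chi(h)<\lambda v_\psi(h).$$
Choose $\lambda$ in it so that, for every move $g'$, the numbers $v_\chi(g')$ and $\lambda v_\psi(g')$ are different or both zero. In (2) take $|c_\chi|=1$ and $|c_\psi|=\lambda$, and take distinct positive powers of a small $\delta$ as the other absolute values. In each $f_{g'}$ one term then dominates the sum of the others, whatever the signs are. We obtain an attainable choice with $\chi_g=\chi$, $\chi_h=\psi$ and $g\Rightarrow h\Rightarrow g$.

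Suppose instead that (N2) holds, with a cycle $g_0\to g_1\to\dots\to g_k=g_0$ such that $g_1\not\to g_0$. By Lemma 2.6 there are $\psi_j\in\Sigma_{g_j}$ with $\psi_j(g_{j-1})=-1$, for $1\leq j\leq k$. List $\Sigma$ beginning with $\psi_1,\dots,\psi_k$, omitting repetitions, and choose first members.

For each $j\geq1$ we have $\chi_{g_j}=\psi_i$ for some $i\leq j$, and hence $g_{i-1}\Rightarrow g_j$. Start from $j=k$ and repeat the passage from $j$ to $i-1$ until $0$ is reached. This gives a closed walk through $g_0$ containing a move whose character is $\psi_1$. But $\psi_1\notin\Sigma_{g_0}$, because $\psi_1(g_1)=-1$ and $g_1\not\to g_0$. So $\chi_{g_0}\neq\psi_1$, and Step 1 is proved.

*Step 2. Construction of the list.*

Fix such a choice and such a component $K$. The distinct characters $\chi_g$ are independent, since otherwise suitable signs would give a profile with no local optimum. Take a profile with $s_g=\chi_g$ for all $g$.

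Let $U$ be the set of moves outside $K$ from which $K$ can be reached. Put
$$\Theta=\{\chi_g:g\in K\},\qquad L(x)=\{\chi\in\Theta:\chi(x)=-1\},$$
$$Z=\{x\in X:\chi_u(x)=1\text{ for all }u\in U\}.$$
Then $|\Theta|\geq2$, and $L(x+g)$ is the symmetric difference $L(x)\triangle L(g)$. An outcome with $L(x)\neq\emptyset$ is not a local optimum.

Moves with the same character lie in the same strong component, so no $\chi_u$ with $u\in U$ belongs to $\Theta$. By independence, every subset of $\Theta$ equals $L(x)$ for some $x\in Z$.

No move of $U$ is approved on $Z$, and no arc enters $U$ from outside. So voting never leaves $Z$. A move outside $U\cup K$ has $L(g)=\emptyset$, so on $Z$ only the moves of $K$ can change $L(x)$.

If $L(g)=\Theta$ for all $g\in K$, start from a point of $Z$ where $L(x)$ is a non-empty proper subset of $\Theta$. It remains so forever, and any list works.

Otherwise put $Y=\{x\in Z:L(x)\neq\emptyset\}$. A vote on $g$ at $x\in Y$ can leave $Y$ only if $g\in K$ and $L(x)=L(g)$. In that case consider
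$$K'=\{h\in K:\chi_h\in L(g)\},$$
which contains $g$. We claim that $L(h)\neq L(g)$ for some $h\in K'$. If not, no arc goes from $K'$ to $K\setminus K'$, so $K'=K$. Then $L(h)=L(g)=\Theta$ for all $h\in K$, which is the case already treated.

Such a move $h$ is approved at $x$, and $L(x+h)=L(g)\triangle L(h)$ is neither empty nor equal to $L(g)$. So we may vote first on $h$ and then on $g$ without leaving $Y$.

It follows that from every point of $Y$ we can vote on some list containing all the moves without leaving $Y$. Do this again and again. Since $Y$ is finite, two of the lists start at the same outcome. Take this outcome as the *status quo*, and concatenate the lists used between its two occurrences. ∎

For the finest scheme, a list containing every move is exactly an agenda. We obtain a dichotomy.

**Corollary 3.5.** *For the finest scheme and a neutral domain $\mathcal D$, the following are equivalent.*

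1. *Voting reaches a local optimum for every profile, status quo and agenda.*
2. *It always does so within $\nu n$ rounds, where $\nu$ is the number of agents.*
3. *$\mathcal D$ is acyclic.*
4. *The features are binary and $\mathcal D$ is modular.*

*On $n$ binary features, the maximal neutral domains with these properties correspond bijectively to the ordered partitions of the features.*

*Proof.* The equivalence follows from Propositions 2.3 and 3.1 and Theorems 3.3 and 3.4.

For an ordered partition $\pi$, let $\mathcal M(\pi)$ be the set of all preferences satisfying (M1) and (M2) for $\pi$. It is neutral, and every modular domain lies in some $\mathcal M(\pi)$. For $i\neq j$ consider the utility functions
$$u=\chi_{\{i,j\}}+\sum_{l\neq i,j}\chi_{\{l\}},\qquad u'=u+2\chi_{\{i\}}.$$
Neighbors are never tied, and we break other ties arbitrarily. The first preference lies in $\mathcal M(\pi)$ exactly when $i$ and $j$ are in the same module. The second lies in $\mathcal M(\pi)$ exactly when the module of $i$ strictly precedes that of $j$. Hence $\mathcal M(\pi)\subseteq\mathcal M(\pi')$ implies $\pi=\pi'$. ∎

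**Remark 3.6.** The partitions into singletons give the $\mathcal O$-legal domains. At the other extreme is the domain with a single module. By the proof of Proposition 3.1, it consists of the preferences that agree on neighbors with a utility changing by exactly $1$ whenever one feature changes.

This domain contains all separable preferences. It contains the agents who have several ideal outcomes of the same parity and minimize the distance to the nearest one. It also contains all orders that rank every even outcome above every odd one. These have $2^{n-1}$ local optima, the largest possible number [2, Theorem 4.1].

## 4 Manipulability

We now ask when the local optimum is unique. Throughout this section $y=(y_1,\dots,y_n)$ is an ordered basis of characters, and $y_{<t}=(y_1,\dots,y_{t-1})$.

**Definition 4.1.** The domain $\mathcal D$ is *triangular for $A$* if there are a basis $y$ and a partition of $G$ into non-empty classes $G_1,\dots,G_n$ such that
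$$p_g=y_t\cdot\varphi_{p,t}(y_{<t})\qquad(p\in\mathcal D,\ g\in G_t)$$
for some functions $\varphi_{p,t}$ with values $\pm1$.

So a vote on a move of $G_t$ is in effect a vote on the parity $y_t$, and the value an agent wants for it depends only on the earlier parities.

**Theorem 4.2.** *A neutral domain is resolute for an objects scheme $A$ if and only if the features are binary and the domain is triangular for $A$.*

*Proof.* Suppose $\mathcal D$ is triangular. A profile has $s_g=y_t\cdot\varphi_t(y_{<t})$ for $g\in G_t$, where $\varphi_t$ is the pointwise majority of the agents' functions. Its local optima are the solutions of $y_t(x)=\varphi_t(y_{<t}(x))$ for $t=1,\dots,n$, and there is exactly one.

Conversely, let $\mathcal D$ be resolute. The features are binary by Proposition 2.3. Using (2), identify $V$ with $\mathbb R^\Sigma$, endowed with the standard inner product. Then $f_g(x)=\langle w_{g,x},c\rangle$, where
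$$w_{g,x}=\big(v_\chi(g)\chi(x)\big)_{\chi\in\Sigma}.$$
The vector $w_g=w_{g,0}$ is non-negative and has support $\Sigma_g$.

Let $\mathcal B$ be the arrangement of all the hyperplanes $w_{g,x}^\perp$. By Lemma 2.2 each chamber of $\mathcal B$ is the sign pattern of a profile, so it has exactly one local optimum. In other words, each chamber lies in exactly one of the convex cones
$$C_x=\{c:\langle w_{g,x},c\rangle\geq0\text{ for all }g\in G\}.$$

*Step 1. At most two hyperplanes of $\mathcal B$ contain a given subspace of codimension two.*

Each $w_{g,x}$ takes only the values $\pm1$ on $\mathcal D$, and $\mathcal D$ spans $V$. So two proportional vectors of this kind are equal or opposite. If $w\neq\pm w'$ are two of them, they agree on some member of $\mathcal D$ and disagree on another. If a third one equals $\alpha w+\beta w'$, then $|\alpha+\beta|=|\alpha-\beta|=1$, so $\alpha\beta=0$.

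*Step 2. Each of the distinct vectors $w_g$ defines a facet $F_g$ of $C_0$.*

By neutrality some $p\in\mathcal D$ ranks $0$ first. Every $w_g$ takes the value $1$ on $p$, so $C_0$ has non-empty interior. Suppose $w_g=\sum\lambda_hw_h$ with $\lambda_h>0$ and $w_h\neq w_g$. Evaluating on $p$ gives $\sum\lambda_h=1$. A convex combination of signs is a sign only if they all agree. So these $w_h$ agree with $w_g$ on all of $\mathcal D$, a contradiction.

*Step 3. If $F_g$ and $F_h$ meet in a face of codimension two, then $\Sigma_g\cap\Sigma_h=\emptyset$.*

By Step 1, a generic point of that face lies on no hyperplane of $\mathcal B$ other than $w_g^\perp$ and $w_h^\perp$. Four chambers surround it, and we name them by the signs of $w_g$ and $w_h$. The local optimum of $(+,+)$ is $0$. Let $a,b,d$ be those of $(-,+)$, $(+,-)$, $(-,-)$; none of them is $0$.

We have $a\neq b$, because a convex set containing $(-,+)$ and $(+,-)$ meets $(+,+)$. By symmetry we may therefore assume $a\neq d$.

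So $a$ ceases to be a local optimum when we leave $(-,+)$ across $w_g^\perp$, and also when we leave it across $w_h^\perp$. This means that $w_{g',a}=-w_g$ and $w_{h',a}=w_h$ for some moves $g'$ and $h'$. All entries of the $v_\chi$ are non-negative. Comparing coordinates, we get $\chi(a)=-1$ for $\chi\in\Sigma_g$ and $\chi(a)=1$ for $\chi\in\Sigma_h$. So the two sets are disjoint.

*Step 4. If $w_g\neq w_h$, then $\Sigma_g\cap\Sigma_h=\emptyset$.*

By Step 3 adjacent facets of $C_0$ are orthogonal, and we argue as for Coxeter's acute-angled polyhedra [6]. Take $c$ in the relative interior of $F_h$. Its orthogonal projection on $w_g^\perp$ is $c'=c-\lambda w_g$, with $\lambda>0$. The projection does not alter the inequalities of the facets adjacent to $F_g$, so $c'\in F_g$. Therefore
$$0\leq\langle w_h,c'\rangle=-\lambda\langle w_g,w_h\rangle.$$
As both vectors are non-negative, their supports are disjoint.

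*Step 5. Conclusion.*

Partition $G$ into classes $G_1,\dots,G_q$ according to the value of $w_g$. The function $p_g$ depends only on $p$ and on the class of $g$. The corresponding supports $\Sigma_1,\dots,\Sigma_q$ are disjoint.

Choose any $\psi_t\in\Sigma_t$ and any signs $\varepsilon_t$. In (2) take $c_{\psi_t}=\varepsilon_t$ and all other coefficients zero. We obtain a profile whose local optima are the solutions of the system $\psi_t(x)=\varepsilon_t$. Hence $q=n$, and *every choice of one character from each $\Sigma_t$ is a basis*.

Fix one such basis $y$, and write all characters as products of its members. Every member of $\Sigma_t$ has the factor $y_t$, because it can replace $y_t$ in the basis. For $u\neq t$, draw an arc from $u$ to $t$ if some member of $\Sigma_t$ has the factor $y_u$.

Suppose this graph has a cycle, and take a shortest one. There are no further arcs among its nodes. For each node $t$ of the cycle, replace $y_t$ by a member of $\Sigma_t$ having the factor indexed by the predecessor of $t$. In the product of the new characters, each $y_t$ with $t$ on the cycle appears exactly twice. So the product involves only the $y_u$ that were not replaced, and the new choice is not a basis. This is a contradiction.

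We can therefore renumber the classes so that all arcs go upwards. Every member of $\Sigma_t$ is then $y_t$ times a product of earlier $y_u$. By (2), the domain is triangular. ∎

**Lexicographic domains.** The *level* of a non-zero vector $g$ is the first $t$ with $y_t(g)=-1$. Given functions $\varphi_t(y_{<t})$ with values $\pm1$, rank $x$ above $x+g$ when $y_t(x)=\varphi_t(y_{<t}(x))$, where $t$ is the level of $g$. This is a total order, which looks first at $y_1$, then at $y_2$, and so on.

Let $\mathcal L(y)$ be the set of all these orders. It is neutral, and it is one of Inada's group-separable domains [9]. The majority rule of a profile from $\mathcal L(y)$ is obtained by taking pointwise majorities of the $\varphi_t$. So it belongs to $\mathcal L(y)$, and in particular it has a Condorcet winner.

**Theorem 4.3.** *A neutral domain $\mathcal D$ is both acyclic and resolute for $A$ if and only if the features are binary and there is a basis $y$ such that:*

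1. *every member of $\mathcal D$ agrees, on all pairs of neighbors, with a member of $\mathcal L(y)$;*
2. *each of $1,\dots,n$ is the level of some move.*

*In this case every profile has a global optimum for $A$.*

*Proof.* Condition 1 makes $\mathcal D$ acyclic. With condition 2, the partition of the moves by level makes it triangular, hence resolute. By Theorem 3.3 and Proposition 3.1 voting always reaches the unique local optimum, which is therefore global.

Conversely, let $\mathcal D$ be acyclic and resolute. Consider the $n$ classes of Step 5 above. We claim that they are the strong components of the dependence graph.

If $g\neq h$ lie in the same class, then $p_h(x+g)=p_g(x+g)=-p_h(x)$, so $g\to h$. On the other hand, suppose the arc $g\to h$ lies on a cycle. By Theorem 3.3 and Remark 2.5 the two moves are reciprocal. By Lemma 2.6 some $\chi\in\Sigma_h$ has $\chi(g)=-1$, and then $v_\chi(g)=v_\chi(h)>0$. By Step 4 the two moves lie in the same class. The claim follows.

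Renumber the classes so that none depends on a later one. Let $W_t$ be the span of $G_{t+1}\cup\dots\cup G_n$. For $g\in G_t$ the function $p_g$ is invariant under $W_t$ and changes sign under $g$, so $g\in W_{t-1}\setminus W_t$. Thus
$$X=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_n=0,$$
and each step lowers the dimension by one.

Choose a new basis $y$ such that $W_t=\{x:y_1(x)=\dots=y_t(x)=1\}$ for all $t$. The moves $g\in G_t$ have level $t$. Their common function $p_g$ is a function of $y_1,\dots,y_t$ that changes sign with $y_t$. So it has the form $y_t\cdot\varphi_{p,t}(y_{<t})$, and both conditions hold. ∎

For the finest scheme, this settles at the level of domains the problem on global optima recalled in [2].

**Corollary 4.4.** *Every profile from a neutral domain has a global optimum for the finest scheme if and only if the features are binary and can be ordered so that none depends on a later one.*

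*Proof.* If global optima always exist, the domain is resolute, and it is acyclic by Corollary 3.5. Apply Theorem 4.3. The $n$ moves $e_i$ have $n$ distinct levels, and we order the features by level. If $e_i$ has level $t$, then $p_{e_i}$ is a function of $y_1,\dots,y_t$, and moves of higher level do not change these characters.

Conversely, if $i_1,\dots,i_n$ is such an order, the basis $y_t=\chi_{\{i_t\}}$ satisfies both conditions of Theorem 4.3. ∎

At the opposite extreme, a single object containing all the features gives the classical framework. Its local optima are the Condorcet winners.

**Corollary 4.5.** *Every profile from a neutral domain $\mathcal D$ has a Condorcet winner if and only if the features are binary and $\mathcal D\subseteq\mathcal L(y)$ for some basis $y$.*

*Proof.* Sufficiency was noted above. Suppose that Condorcet winners always exist. They are unique, so $\mathcal D$ is resolute for the one-object scheme. By Theorem 4.3 it is enough to exclude cycles of length three.

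Let $g,h,k$ be distinct moves with $g+h+k=0$. Suppose they lie in three different classes of Step 5. For $p\in\mathcal D$, the functions $p_g(x)$, $p_h(x+g)$ and $p_k(x+g+h)$ then involve disjoint sets of characters, so they are orthogonal. Their sum has mean square $3$, and hence equals $\pm3$ somewhere. This is a cycle of $p$, a contradiction.

So every triple of outcomes can be written as $x,\ x+g,\ x+h$ with $g$ and $h$ in the same class. Then $s_g(x)=s_h(x)$ for every profile, and the triple is not a cycle. ∎

## 5 Probability

The profiles constructed above have carefully chosen weights. The social rules they produce are nevertheless not exceptional.

**Proposition 5.1.** *Fix a profile from a neutral domain $\mathcal D$. Draw $\nu$ preferences independently and uniformly from $\mathcal D$. As $\nu\to\infty$ through odd values, the probability that their majority rule agrees on all pairs of neighbors with that of the fixed profile tends to a positive limit.*

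*Proof.* A uniform member of $\mathcal D$ has mean zero, by the proof of Lemma 2.2, and $\mathcal D$ spans $V$. So the normalized sum of the preferences converges in law to a non-degenerate Gaussian vector in $V$. The event in question is that the sum lies in a fixed non-empty open polyhedral cone. ∎

Nor do the failures come from majority rule in particular. Call a function $F:\{\pm1\}^\nu\to\{\pm1\}$ *equitable* if it is odd, monotone and invariant under a transitive group of permutations of the agents. Applied to each pair of outcomes, it turns $\nu$ preferences into a social rule. The next argument is Kalai's [12].

**Proposition 5.2.** *For every $\mathcal D$ there is $\nu_0$ with the following property. If $\nu\geq\nu_0$ and $F$ is equitable, every majority rule of a profile from $\mathcal D$ is produced by $F$ from some $\nu$ members of $\mathcal D$.*

*Proof.* We use the sharp threshold theorem of Friedgut and Kalai [7, Theorem 2.1] in the following form. Given $\varepsilon>0$ and $q>1/2$, for all large $\nu$ every equitable $F$ equals $1$ with probability above $1-\varepsilon$ when its inputs are independent and equal to $1$ with a common probability at least $q$.

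There are finitely many social rules, so it is enough to treat one profile. Draw $\nu$ preferences independently from its list. On each pair of outcomes the majority opinion has probability greater than $1/2$. With $\varepsilon=|X|^{-2}$, the rule $F$ reproduces all these opinions at once with positive probability. ∎

So the conditions of Theorems 3.3, 4.2 and 4.3 remain necessary for every equitable rule with sufficiently many agents.

## 6 Two examples

**Object construction power in a modular domain.** Take three binary features, and put $a=000$, $b=110$, $c=101$, $d=011$. Three agents rank these outcomes as $abcd$, $bcad$ and $cabd$, followed by the four odd outcomes in any order. By Remark 3.6 they lie in a neutral domain that is acyclic for the finest scheme, for which $a,b,c,d$ are all local optima.

The majority rule has $a\succ b\succ c\succ a$, and all three beat $d$. A vote on a two-feature object always leads to an even outcome. The object $\{1,2\}$ compares $a$ with $b$ and $c$ with $d$. The object $\{2,3\}$ compares $b$ with $c$ and $a$ with $d$. The object $\{1,3\}$ compares $c$ with $a$ and $b$ with $d$.

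Omitting one of the three objects therefore breaks the cycle, and we get the following.

| objects scheme | global optimum |
|---|---|
| $\{1,2\},\{2,3\}$ | $a$ |
| $\{1,3\},\{2,3\}$ | $b$ |
| $\{1,2\},\{1,3\}$ | $c$ |

An authority can thus select any of three outcomes without controlling the agenda or the *status quo*. This cannot happen in the domains of Corollary 4.4, because a local optimum for any scheme is also a local optimum for the finest one.

**Cycles that the voting process does not see.** Take five binary features, and write $\chi_{12}$ for $\chi_{\{1,2\}}$, and so on. Let $\mathcal D$ consist of the translates of two lexicographic orders. The first examines the features in the order $1,2,3,4,5$, and the second in the order $5,1,2,3,4$. For each feature they prefer the value that makes the following character equal to $1$.

| feature | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
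| first order | $\chi_1$ | $\chi_{12}$ | $\chi_{13}$ | $\chi_{234}$ | $\chi_{45}$ |
| second order | $\chi_{15}$ | $\chi_{12}$ | $\chi_{13}$ | $\chi_{234}$ | $\chi_5$ |

The dependence graph contains the cycle $e_1\to e_2\to e_4\to e_5\to e_1$, whose arcs are one-way. So $\mathcal D$ is not modular for any scheme. By Corollary 3.5, feature-by-feature voting may go on forever.

Now bundle features $2$ and $3$, and leave the others as singletons. For every profile, a vote on $\{2,3\}$ gives $\chi_{12}$ and $\chi_{13}$ their majority values. From then on $x_2+x_3$ keeps a value that depends only on the profile. The following rounds fix $x_4$, then $x_5$, then $x_1$, and finally $x_2$ and $x_3$. Hence every profile has a global optimum for this scheme.

This shows that a resolute domain need not be acyclic. It also shows that Corollary 3.5 does not extend to all schemes, since passing to best neighbors can skip over a cycle.

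**Problem 6.1.** Theorem 4.2 gives a necessary condition, and Theorem 4.3 a sufficient one, for every profile from a neutral domain to have a global optimum for $A$. Corollaries 4.4 and 4.5 give the exact condition for the finest and the one-object schemes. What is the exact condition for the other schemes?

## References

[1] G. Amendola, L. Marengo, D. Pirino, S. Settepanella, A. Takemura, *Decidability in complex social choices*, LEM Working Paper 2013/21.

[2] G. Amendola, S. Settepanella, *Modularity and optimality in social choice*, arXiv:1004.3385 (2010).

[3] K. J. Arrow, *Social Choice and Individual Values*, Wiley, 1951.

[4] D. Black, *On the rationale of group decision-making*, J. Political Economy 56 (1948).

[5] V. Conitzer, J. Lang, L. Xia, *Hypercubewise preference aggregation in multi-issue domains*, Proc. IJCAI 2011.

[6] H. S. M. Coxeter, *Discrete groups generated by reflections*, Ann. of Math. 35 (1934).

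[7] E. Friedgut, G. Kalai, *Every monotone graph property has a sharp threshold*, Proc. Amer. Math. Soc. 124 (1996).

[8] R. Gopalakrishnan, J. R. Marden, A. Wierman, *Potential games are necessary to ensure pure Nash equilibria in cost sharing games*, Math. Oper. Res. 39 (2014).

[9] K. Inada, *A note on the simple majority decision rule*, Econometrica 32 (1964).

[10] J. B. Kadane, *On division of the question*, Public Choice 13 (1972).

[11] G. Kalai, *A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem*, Adv. in Appl. Math. 29 (2002).

[12] G. Kalai, *Social indeterminacy*, Econometrica 72 (2004).

[13] J. Kavner, R. Meir, F. Rossi, L. Xia, *Convergence of multi-issue iterative voting under uncertainty*, arXiv:2301.08873 (2023).

[14] D. Lacy, E. M. S. Niou, *A problem with referendums*, J. Theoretical Politics 12 (2000).

[15] G. Laffond, J. Lainé, *Single-switch preferences and the Ostrogorski paradox*, Math. Social Sci. 52 (2006).

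[16] J. Lang, L. Xia, *Sequential composition of voting rules in multi-issue domains*, Math. Social Sci. 57 (2009).

[17] L. Marengo, S. Settepanella, *Social choice among complex objects*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 13 (2014).

[18] D. C. McGarvey, *A theorem on the construction of voting paradoxes*, Econometrica 21 (1953).

[19] D. Monderer, L. S. Shapley, *Potential games*, Games Econom. Behav. 14 (1996).

[20] F. J. Poelwijk, S. Tănase-Nicola, D. J. Kiviet, S. J. Tans, *Reciprocal sign epistasis is a necessary condition for multi-peaked fitness landscapes*, J. Theoret. Biol. 272 (2011).

[21] C. Puppe, A. Slinko, *Condorcet domains, median graphs and the single crossing property*, arXiv:1507.08219 (2015).

[22] D. G. Saari, *Mathematical structure of voting paradoxes. I. Pairwise votes*, Econom. Theory 15 (2000).

[23] A. Sen, P. K. Pattanaik, *Necessary and sufficient conditions for rational choice under majority decision*, J. Econom. Theory 1 (1969).

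[24] G. M. Ziegler, *Lectures on Polytopes*, Springer, 1995.
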